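\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \cP {\mathcal{P}}
\def \cK {\mathcal{K}}
\def \cG {\mathcal{G}}
\def \cD {\mathcal{D}}
\def \cC {\mathcal{C}}
\def \tO {\widetilde{O}}
\def \bh {\bar{h}}
\def \eps {\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf The Least One-step F-divergence of the Feedback Particle Filter and the Optimality of Its Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

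\begin{abstract}
In this paper, we determine how close a control input that is affine in the observation increment can bring the particles to the posterior in one updating step. We work in the mean-field limit, with a scalar observation, a smooth sensor of polynomial growth and a smooth prior with Gaussian-type tails. For a class of f-divergences that includes the Kullback-Leibler and Hellinger ones, the least expected divergence, capped at one, is $\frac14f''(1)\|g_*\|^2\Delta t^2+o(\Delta t^2)$. The infimum runs over all affine inputs, randomized ones included, and $g_*$ is a convex function that does not depend on $f$. We give a necessary and sufficient condition for a gain of the feedback particle filter (FPF) to attain this value. The usual gradient gain violates it for every Gaussian prior and every nonlinear polynomial sensor. In dimension at least three, smooth deterministic gains come arbitrarily close to the optimal constant, while in dimension one they need not. We also show that the least divergence can vanish at a finite step size only if the observed quantity $h(X)$ is Gaussian or constant.
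\end{abstract}

\section{Introduction}

The task of nonlinear filtering is to compute the conditional law of a signal $X_t\in\R^d$ from the past of an observation process $Z_t$, where
\[
dX_t=a(X_t)dt+\sigma_BdB_t,\qquad dZ_t=h(X_t)dt+dW_t,
\]
and $B_t$, $W_t$ are independent Wiener processes. Classical particle filters represent this law by weighted samples. The feedback particle filter (FPF) of Yang et al. \cite{YMM,YLMM}, surveyed in \cite{TM}, keeps the weights equal and steers each particle by a control input $K\,dZ_t+u\,dt$. If $p$ is the current density and $\hat h=\int hp\,dx$, the gain has to satisfy
\begin{equation}\label{gain}
\nabla\cdot(pK)=-(h-\hat h)p.
\end{equation}

Luo \cite{L} derives \eqref{gain} from a problem in discrete time. The particles are moved by $v=K\Delta z+u\Delta t$, and $v$ is chosen to minimize an f-divergence between their law and the posterior. The terms of order $\Delta z$ and $\Delta t$ in the Euler-Lagrange equation give the same equations for $(K,u)$ whatever $f$ is; see also \cite{ML}. For $d\geq2$, equation \eqref{gain} has many solutions, and the uniqueness argument in \cite{L} concerns those of the form $K=\nabla\phi$.

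That derivation replaces $(\Delta z)^2$ by $\Delta t$, and it does not evaluate the divergence that remains. We therefore ask: {\em what is the least f-divergence that an input affine in $\Delta z$ can achieve, and which gain achieves it?} We answer for a scalar observation, under Assumptions (As-1)-(As-3) of section II. Each smooth solution of \eqref{gain} has a residual
\begin{equation}\label{bochner}
g[K]=\tr\big[(\nabla K)^2\big]-K^T\nabla^2(\log p)K-2K\cdot\nabla h+\mathrm{Var}_p(h),
\end{equation}
and its error is $\frac14f''(1)\|g[K]\|^2_{L^2(p)}\Delta t^2+o(\Delta t^2)$. In section III we find the sharp constant among all affine inputs, which may be random, irregular and dependent on $\Delta t$ (Theorem \ref{thm-sharp}). We also prove that zero error at a finite step forces $h(X)$ to be Gaussian or constant (Theorem \ref{thm-exact}). In section IV we show that $K$ attains the sharp constant if and only if $g[K]$ is convex and $(\nabla^2g[K])K$ is a gradient (Theorem \ref{thm-opt}). Thus the choice among the solutions of \eqref{gain} is again independent of $f$, but in general it is not $\nabla\phi$. For $d\geq3$, the sharp constant is also the infimum over smooth deterministic gains (Theorem \ref{thm-det}).

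Several earlier works are close to this question. Abedi and Surace \cite{AS} describe the freedom in the linear FPF and ask whether the gradient solution is the most relevant one. Taghvaei and Hosseini \cite{TH} recover the gradient gain from a transport cost. For deterministic generative flows, Obzherin and Khrulkov \cite{OK1,OK2} compute the leading density error of an Euler step and reduce it by changes of the velocity that preserve the marginals. On Gaussian paths they characterize when a linear velocity cancels the leading covariance error, and they note that the second derivative of the covariance must then be positive semidefinite. Our residual is the filtering counterpart of their defect, and the rotation in Example \ref{ex-quad} is a correction of their type. What we add, for non-Gaussian models, is the value of the minimum, a matching lower bound against all affine inputs, and its approximation by deterministic gains. This last step uses oscillations in the manner of Nash and Gromov \cite{N,G}; see \cite{CS} for convex integration of stationary flows.

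Exact conditioning by maps that are affine in both the state and the observation is studied by Jorgensen and Marzouk \cite{JM}. For $h(x)=x$, it is classical that a linear conditional mean in Gaussian noise forces a Gaussian prior; see \cite{AVR}. Theorem \ref{thm-exact} allows any measurable sensor and any dependence of the gain on the state.

\section{Preliminaries}

We study one updating step and abbreviate $t=\Delta t$, $z=\Delta z$. The state $X$ has the prior density $p$, and $z=th(X)+W_t$. The posterior is
\[
\pi_z=\frac{p\,e^{zh-th^2/2}}{M_t(z)},\qquad M_t(z)=\int p\,e^{zh-th^2/2}dx.
\]
The variable $y=z/\sqrt t$ has density $\gamma(y)M_t(\sqrt ty)$, where $\gamma$ is the standard normal density. Note that
\begin{equation}\label{dom}
zh-th^2/2\leq y^2/2.
\end{equation}
If $\rho$ is a probability measure with absolutely continuous part $\rho^a$ and singular part $\rho^s$, then
\[
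D_f(\pi\|\rho)=\int\rho^af(\pi/\rho^a)\,dx+f(0+)\rho^s(\R^d),
\]
where the integrand means $\pi\lim_{s\to\infty}f(s)/s$ on $\{\rho^a=0\}$.

\begin{definition}[Affine input]\label{def-input}
An affine input is a pair $(A,B)$ of random vectors in $\R^d$, independent of $z$. The updated particle is $A+zB$, and $\rho_z$ is its law for given $z$. We set
\[
J_t(A,B)=\E\min\{D_f(\pi_z\|\rho_z),1\},\qquad J_t^*=\inf_{(A,B)}J_t(A,B).
\]
\end{definition}

The inputs of \cite{L} are those with $A=X'+tu(X')$ and $B=K(X')$, where $X'\sim p$ is the particle before the update. The definition also covers ensemble Kalman updates with perturbed observations. The cap limits the effect of the rare large increments for which $x\mapsto x+v(x)$ is not invertible. Our lower bounds hold a fortiori without it.

Let $\cP$ be the class of smooth scalar, vector or matrix functions on $\R^d$ whose derivatives of every order $\geq0$ grow at most polynomially. Unless stated otherwise, we assume:
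\begin{enumerate}
\item[(As-1)] $h\in\cP$ is scalar.
\item[(As-2)] $p=e^{-V}$ with $V=V_0+V_1\in\cP$, where $V_0$ is smooth, $cI\leq\nabla^2V_0\leq CI$ for some $c,C>0$, and $V_1$ is Lipschitz.
\item[(As-3)] $f$ is convex on $(0,\infty)$ and $C^2$ near $1$, with $f(1)=f'(1)=0<f''(1)$ and $f(s)\leq C(1+s^k+|\log s|)$ for some $k>0$.
\end{enumerate}
Finite Gaussian mixtures with a common covariance satisfy (As-2). The condition $f'(1)=0$ is only a normalization, and (As-3) covers both directions of the Kullback-Leibler divergence and the Hellinger, Jensen-Shannon and Pearson divergences. From (As-2), for some $r_0\geq1$,
\begin{gather}\label{V}
|\nabla V|\leq C(1+|x|),\qquad x\cdot\nabla V\geq c|x|^2-C,\qquad c|x|^2-C\leq V\leq C(1+|x|^2),\\\label{ray}
p(sx)\leq e^{-c(s^2-1)}p(x)\qquad(s\geq1,\ |x|\geq r_0).
\end{gather}

We write $\bh=h-\hat h$ and $\sigma^2=\int\bh^2p\,dx$. The inner product and norm of $L^2(\R^d;p)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $(\nabla K)_{ij}=\partial_jK_i$. The letter $\chi$ denotes a fixed smooth cutoff with values in $[0,1]$, equal to $1$ for $|x|\leq1$ and to $0$ for $|x|\geq2$. We put $\ell=\log(1/t)$, and $\tO(t^a)$ means $O(t^a\ell^n)$ for some $n$. For a symmetric matrix field $S$, let $\cD S=p^{-1}\sum_{i,j}\partial_i\partial_j(pS_{ij})$, so that
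\begin{equation}\label{ibp}
\langle\psi,\cD S\rangle=\int\nabla^2\psi:S\;p\,dx\qquad(\psi,S\in\cP).
\end{equation}

\begin{definition}[Gains and residuals]
Let $\cK$ be the set of solutions $K\in\cP$ of \eqref{gain}. The residual of $K\in\cK$ is
\[
g[K]=\cD(KK^T)-\bh^2+\sigma^2.
\]
Let $\cG$ be the closure in $L^2(\R^d;p)$ of
\[
\{g[K]+\cD R:\ K\in\cK,\ R\in\cP\textup{ symmetric positive semidefinite}\}.
\]
\end{definition}

\begin{lemma}\label{lem-basic}
The set $\cK$ is not empty, and \eqref{bochner} holds for $K\in\cK$. The set $\cG$ is convex. It is unchanged if $R$ is restricted to finite sums $\sum_jb_j^2\nu_j\nu_j^T$, with $b_j\in C_c^\infty(\R^d)$ and constant unit vectors $\nu_j$.
\end{lemma}

The proof is in Appendix A. It follows that $\cG$ has a unique element of least norm, which we call $g_*$. It depends only on $p$ and $h$. By \eqref{ibp}, every $g\in\cG$ satisfies
\begin{equation}\label{moments}
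\langle1,g\rangle=0,\qquad\langle x,g\rangle=-\Cov\big(X,\bh(X)^2\big).
\end{equation}

\section{The least f-divergence}

\subsection{The error of a given gain}

Let $K\in\cK$, let $a_1,\dots,a_n\in\cP$ be vector fields, and put $R=\sum_ja_ja_j^T$. Each particle draws independent fair signs $\xi_j$ and is moved by
\begin{equation}\label{input}
v=\chi(x/\ell^2)\Big[\Big(K+\sum_j\xi_ja_j\Big)z+ut\Big],\qquad u=-\hat hK+\frac1{2p}\nabla\cdot\big(p(KK^T+R)\big).
\end{equation}
For $n=0$ we have $u=-\frac12(h+\hat h)K+\frac12(K\cdot\nabla)K$. Then \eqref{input} is the FPF input of \cite{YLMM,L}, cut off in the far tails, and we denote its cost by $J_t(K)$. The coefficients of \eqref{input} are in $C_c^\infty$, so they lie in the Sobolev spaces required in \cite[Definition 1]{L}. The invertibility required there holds in the following sense.

\begin{proposition}\label{prop-upper}
Outside an event of probability $O(t^k)$ for every $k$, the map $x\mapsto x+v(x)$ is a diffeomorphism. The cost of \eqref{input} is
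\[
\tfrac14f''(1)\|g[K]+\cD R\|^2t^2+o(t^2),
\]
and it is $\tO(t^3)$ if $g[K]+\cD R=0$.
\end{proposition}

\begin{IEEEproof}
Put $g=g[K]+\cD R$. Since $h(X)$ has all moments, the event $|y|>\ell$ has probability $O(t^k)$ for every $k$. Suppose $|y|\leq\ell$. By \eqref{dom} and \eqref{V}, the region $|x|>\ell^2$ contributes $O(e^{-c\ell^4})$ to $M_t$. Taylor's formula then gives, for $|x|\leq2\ell^2$,
\begin{equation}\label{exp-pi}
\pi_z/p=1+z\bh-t\hat h\bh+\tfrac12(z^2-t)(\bh^2-\sigma^2)+\tO(t^{3/2}).
\end{equation}

Fix the signs. The field $v$ and each of its derivatives are $\tO(t^{1/2})$. For small $t$ and $0\leq s\leq1$, the map $T_s=\mathrm{id}+sv$ is therefore a diffeomorphism, equal to the identity for $|x|\geq2\ell^2$. The image $q_s=(p/\det\nabla T_s)\circ T_s^{-1}$ of $p$ satisfies
\[
\partial_s^kq_s=(-\nabla\cdot)^k\big[q_s\,(v\circ T_s^{-1})^{\otimes k}\big].
\]
For $|x|\leq2\ell^2$, we have $q_s/p\to1$ uniformly, and the derivatives of $\log q_s$ are $\tO(1)$. Hence
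\[
q_1=p-\nabla\cdot(pv)+\tfrac12p\,\cD(vv^T)+p\,\tO(t^{3/2}).
\]
Averaging over the signs and using \eqref{gain} and \eqref{input}, we find for $|x|\leq\ell^2$
\[
\rho_z/p=1+z\bh-t\hat h\bh+\tfrac12(z^2-t)\cD(KK^T+R)+\tO(t^{3/2}).
\]
On this ball, therefore, $\pi_z/\rho_z=1-\frac12(z^2-t)g+\tO(t^{3/2})$.

For $\ell^2\leq|x|\leq2\ell^2$, the ratio $\pi_z/\rho_z$ tends to $1$ uniformly. For $|x|\geq2\ell^2$, we have $\rho_z=p$, and $f(\pi_z/p)\leq Ce^{k\ell^2}(1+h^2)$ by (As-3) and \eqref{dom}. Both regions contribute $O(e^{-c\ell^4})$. Thus
\[
D_f(\pi_z\|\rho_z)=\big(\tfrac18f''(1)+o(1)\big)(z^2-t)^2\|g\|^2+\tO(t^{5/2}),
\]
and the remainder is $\tO(t^3)$ if $g=0$. It remains to note that $\E[(z^2-t)^2;|y|\leq\ell]=2t^2+o(t^2)$.
\end{IEEEproof}

\subsection{The sharp constant}

For a general input, the first and second moments of the gain converge only to measures. The next lemma, proved in Appendix B, says that such limits give no new residuals.

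\begin{lemma}\label{lem-weak}
Let $g\in L^2(\R^d;p)$. Suppose there are a finite vector measure $m$ and a finite symmetric matrix measure $S$ such that, in the sense of distributions,
\begin{equation}\label{weak}
\begin{pmatrix}p&m^T\\m&S\end{pmatrix}\geq0,\qquad\nabla\cdot m=-\bh p,\qquad\sum_{i,j}\partial_i\partial_jS_{ij}=(g+\bh^2-\sigma^2)p.
\end{equation}
Then $g\in\cG$.
\end{lemma}

\begin{theorem}\label{thm-sharp}
Under Assumptions (As-1)-(As-3), in every dimension $d\geq1$,
\[
\lim_{t\to0}t^{-2}J_t^*=\tfrac14f''(1)\|g_*\|^2.
\]
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Proposition \ref{prop-upper} and Lemma \ref{lem-basic}. For the lower bound, take a sequence $t\to0$ and inputs $(A,B)$, depending on $t$, with $t^{-2}J_t(A,B)\to\Lambda<\infty$. We index $\pi$ and $\rho$ by $y$, and we pass to subsequences without comment.

{\em Step 1: the limiting error.} As in asymptotic statistics \cite{LC}, we work with square roots of densities. Put
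\[
H(y)^2=\int\big(\sqrt{\rho_y^a}-\sqrt{\pi_y}\big)^2dx+\rho_y^s(\R^d)\leq2,\qquad\Xi_t=\frac2t\big(\sqrt{\rho_y^a}-\sqrt{\pi_y}\big).
\]
Convexity and (As-3) give $f(s)\geq c(\sqrt s-1)^2$, so
\begin{equation}\label{hell}
H^2\leq C\min\{D_f,1\}.
\end{equation}
Since $M_t(\sqrt ty)\to1$ locally uniformly, $\int_{-N}^NH^2dy=O(t^2)$ for every $N$. We may therefore assume that $\Xi_t\rightharpoonup\sqrt p\,e(y,x)$ in $L^2([-N,N]\times\R^d)$ for every $N$.

Fix $\eps>0$. Let $E_t\subset[-N,N]\times\R^d$ be the set where $D_f(\pi_y\|\rho_y)\leq1$ and $|\sqrt{\rho_y^a/\pi_y}-1|\leq\eps$. By Chebyshev's inequality, its complement has measure $O(t^2)$ for $\pi_y\,dx\,dy$. Hence $1_{E_t}\to1$ locally in measure, and $1_{E_t}\Xi_t$ has the same weak limit. On $E_t$,
\[
\rho_y^af(\pi_y/\rho_y^a)\geq\big(\tfrac12f''(1)-o_\eps(1)\big)t^2\,\Xi_t^2.
\]
Use $f\geq0$ and weak lower semicontinuity, and then let $\eps\to0$ and $N\to\infty$. This gives
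\begin{equation}\label{lsc}
\Lambda\geq\tfrac12f''(1)\int\|e(y,\cdot)\|^2\gamma(y)\,dy.
\end{equation}

{\em Step 2: removing the fast particles.} Fix $N\geq1$. Let $G$ be the event that the interval $\{y\in[-1,1]:|A+\sqrt tyB|\leq\ell\}$ has length at least $1$. Then
\[
\mathbb P(G^c)\leq\int_{-1}^1\rho_y(|x|>\ell)\,dy\leq2\int_{-1}^1\big(H^2+\pi_y(|x|>\ell)\big)dy=O(t^2).
\]
On $G$ we have $\sqrt t|B|\leq2\ell$, so $|A+\sqrt tyB|\leq\ell':=(2N+3)\ell$ for $|y|\leq N$. Note also that
\[
\rho_y^a-\pi_y=t\sqrt{\pi_y}\,\Xi_t+\big(\sqrt{\rho_y^a}-\sqrt{\pi_y}\big)^2.
\]
With \eqref{exp-pi}, we obtain for $\psi\in\cP$ and $|y|\leq N$
\begin{align}\notag
\E[1_G\psi(A+\sqrt tyB)]={}&\big\langle\psi,\,1+\sqrt ty\bh-t\hat h\bh+\tfrac t2(y^2-1)(\bh^2-\sigma^2)\big\rangle\\\label{test}
&+t\int_{|x|\leq\ell'}\psi\sqrt{\pi_y}\,\Xi_t\,dx+\tO(t^{3/2})+\tO(1)H(y)^2.
\end{align}

{\em Step 3: the moments of the gain.} Let $\alpha\in C_c^\infty(-N,N)$ be a probability density. Define measures $\mu_t,m_t,S_t$ by
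\[
\int\psi\,d(\mu_t,m_t,S_t)=\E\Big[1_G\,(1,B,BB^T)\int\alpha(y)\psi(A+\sqrt tyB)\,dy\Big].
\]
They form a positive semidefinite block matrix, and $\mu_t\to p$ by \eqref{test}. Integrate by parts in $y$ and insert \eqref{test}. Since $1_{|x|\leq\ell'}\psi\sqrt{\pi_y}\to\psi\sqrt p$ strongly in $L^2$, we get
\begin{align*}
\int\nabla\psi\cdot dm_t&=-t^{-1/2}\int\alpha'(y)\E[1_G\psi(A+\sqrt tyB)]\,dy\to\langle\psi,\bh\rangle,\\
\int\nabla^2\psi:dS_t&=t^{-1}\int\alpha''(y)\E[1_G\psi(A+\sqrt tyB)]\,dy\to\langle\psi,\,g_\alpha+\bh^2-\sigma^2\rangle,
\end{align*}
where $g_\alpha=\int\alpha''(y)e(y,\cdot)\,dy$. The choice $\psi=|x|^2$ bounds the mass of $S_t$, and hence that of $m_t$. Vague limits $m,S$ then satisfy \eqref{weak} with $g=g_\alpha$. By Lemma \ref{lem-weak}, $g_\alpha\in\cG$.

Finally, take $\alpha$ proportional to $\chi(y/n)\gamma(y)$ and let $n\to\infty$. Then $\alpha''/\gamma\to y^2-1$ in $L^2(\gamma)$. Since $\cG$ is closed, $g=\int(y^2-1)e\,\gamma\,dy$ belongs to $\cG$. By the Cauchy-Schwarz inequality,
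\[
\|g_*\|^2\leq\|g\|^2\leq2\int\|e(y,\cdot)\|^2\gamma(y)\,dy.
\]
Together with \eqref{lsc}, this completes the proof.
\end{IEEEproof}

\begin{remark}
Let $\Sigma$ be the covariance matrix of $p$. Projecting on linear functions in \eqref{moments} gives $\|g_*\|\geq|\Sigma^{-1/2}\Cov(X,\bh(X)^2)|$. If this third moment is not zero, no affine input has error $o(\Delta t^2)$.
\end{remark}

\subsection{Exactness at a finite step}

\begin{theorem}\label{thm-exact}
Assume (As-3). Let $h$ be measurable, and let $p$ be a positive density with $\int e^{\eps|x|}p\,dx<\infty$ for some $\eps>0$. If $J_t^*=0$ for one $t>0$, then $h(X)$ is Gaussian or constant.
\end{theorem}

\begin{IEEEproof}
Take inputs $(A_n,B_n)$ whose costs tend to $0$. By \eqref{hell}, along a subsequence the law of $A_n+zB_n$ converges to $\pi_z$ for almost every $z$. Two such values of $z$ show that $(A_n,B_n)$ is tight. A limit $(A,B)$ satisfies $A+zB\sim\pi_z$ for almost every $z$, and by continuity for every $z$. Taking $z=0,1$, we see that $A$ and $B$ have all moments. For each polynomial $P$,
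\begin{equation}\label{poly}
\int P\,e^{zh-th^2/2}p\,dx=M_t(z)\,\E P(A+zB).
\end{equation}
The last expectation is a polynomial in $z$. Both sides are thus entire, and \eqref{poly} holds for complex $z$.

Suppose $M_t(z_0)=0$. Then all moments of the function $e^{z_0h-th^2/2}p$ vanish. This function is bounded in modulus by $Cp$, so its Fourier transform is analytic in a neighborhood of $\R^d$ and must vanish identically. That is impossible, so $M_t$ has no zeros.

Since $|M_t(z)|\leq e^{|z|^2/(2t)}$, Hadamard's factorization theorem shows that $M_t$ is the exponential of a polynomial of degree at most two. Now $\omega\mapsto M_t(i\omega)/M_t(0)$ is the characteristic function of $h$ under $\pi_0$, so that law is Gaussian or a point mass. The law of $h$ under $p$ is obtained from it by multiplying by $e^{ts^2/2}$ and normalizing. It is therefore of the same kind.
\end{IEEEproof}

In particular, $J_t^*>0$ for every $t$ when $h(X)$ is bounded and not constant. The Gaussian condition is not sufficient. For $p=\gamma(x_1)\gamma(x_2)(1+\frac12\sin x_1\sin x_2)$ and $h=x_1$, the posterior mean of $x_2$ is bounded and not constant, whereas \eqref{poly} would make it affine in $z$. Nonlinear models with $J_t^*=0$ do exist; see Example \ref{ex-phase}.

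\section{Optimality of the gain}

\subsection{The optimality condition}

We call $K\in\cK$ {\em optimal} if $J_t(K)-J_t^*=o(t^2)$. By section III, this is equivalent to $g[K]=g_*$, so it does not depend on $f$.

\begin{theorem}\label{thm-opt}
Under Assumptions (As-1)-(As-3), the following hold.
\begin{enumerate}
\item The function $g_*$ is convex, and
\[
\|g_*\|=\max_{\psi\textup{ convex},\ \|\psi\|\leq1}\ \inf_{K\in\cK}\langle\psi,g[K]\rangle.
\]
\item A gain $K\in\cK$ is optimal if and only if $g[K]$ is convex and $(\nabla^2g[K])K$ is a gradient.
\item If $d=1$, then $\cK$ has one element $K$, and $g_*$ is the projection of $g[K]$ on the cone of convex functions in $L^2(\R;p)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
An element $\psi\in\cG$ equals $g_*$ if and only if
\begin{equation}\label{vi}
\langle\psi,g-\psi\rangle\geq0\qquad\textup{for all }g\in\cG.
\end{equation}
A function $\psi\in L^2(\R^d;p)$ is convex, up to a null set, if and only if its distributional Hessian is positive semidefinite. This says that $\langle\psi,\cD R\rangle\geq0$ for all $R\geq0$ in $C_c^\infty$, or equivalently, by a cutoff, for all $R\geq0$ in $\cP$.

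1) Taking $g=g_*+\cD R$ in \eqref{vi} shows that $g_*$ is convex. For convex $\psi$, we have $\inf_K\langle\psi,g[K]\rangle=\inf_{g\in\cG}\langle\psi,g\rangle\leq\|\psi\|\|g_*\|$. By \eqref{vi}, equality holds for $\psi=g_*/\|g_*\|$, or for $\psi=0$ if $g_*=0$.

2) Let $\psi=g[K]\in\cP$. If $K+w\in\cK$, then \eqref{ibp} gives
\[
\langle\psi,g[K+w]+\cD R-\psi\rangle=\int\big(2w^T\nabla^2\psi\,K+w^T\nabla^2\psi\,w+\nabla^2\psi:R\big)p\,dx.
\]
If $K$ is optimal, then $\psi$ is convex, and scaling $w$ shows that the term linear in $w$ vanishes. The choices $pw=\partial_i\zeta\,e_j-\partial_j\zeta\,e_i$, with $\zeta\in C_c^\infty$, show that $\nabla^2\psi\,K$ is curl-free. Conversely, if $\nabla^2\psi\,K=\nabla\varphi$, then $\varphi\in\cP$, and the linear term vanishes because $\nabla\cdot(pw)=0$. If $\psi$ is also convex, \eqref{vi} follows.

3) For two gains, $p(K-K')$ is constant and integrable, hence zero. The closure of $\{-\cD R:R\geq0\}$ is the polar of the cone of convex functions. The claim is then Moreau's decomposition of $g[K]$ into its projections on a cone and on its polar.
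\end{IEEEproof}

Where $\nabla^2g_*$ is invertible, an optimal gain thus has the form $K=(\nabla^2g_*)^{-1}\nabla\varphi$. It is a gradient for the Hessian metric of its own residual.

\begin{corollary}\label{cor}
Let $p$ be a Gaussian density and let $h$ be a polynomial of degree $n\geq2$. Then the gradient gain $\nabla\phi$ is not optimal.
\end{corollary}

\begin{IEEEproof}
Translate the mean to $0$ and let $P=\nabla^2V$. The equation for $\phi$ is $Px\cdot\nabla\phi-\Delta\phi=\bh$. It is triangular on monomials in the eigencoordinates of $P$, so $\phi$ is a polynomial of degree $n$. The leading homogeneous parts satisfy $h_n=Px\cdot\nabla\phi_n$. By \eqref{bochner}, $g[\nabla\phi]$ has degree at most $2n-2$, and its part of that degree is
\[
-\nabla\phi_n^TP\nabla\phi_n-Px\cdot\nabla U,\qquad U=|\nabla\phi_n|^2.
\]
At a maximum point $x_0$ of $U$ on the unit sphere, $\nabla U=(2n-2)Ux_0$, so this expression is negative. Hence $g[\nabla\phi](sx_0)\to-\infty$ as $s\to\pm\infty$, and $g[\nabla\phi]$ is not convex.
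\end{IEEEproof}

\begin{remark}
Bounded gains meet a similar obstruction. If $\nabla^2V$, $\nabla h$, $K$ and $\nabla K$ are bounded, then so is $g[K]$. A bounded convex function of mean zero vanishes, so $K$ is optimal only if $g[K]=0$. By \eqref{moments}, this is impossible when $\Cov(X,\bh(X)^2)\neq0$.
\end{remark}

\begin{example}\label{ex-quad}
Let $p=\mathcal N(0,I)$ and $h=\frac12x^TQx+b^Tx$, with $Q$ symmetric. Then $\nabla\phi=\frac12Qx+b$, and
\[
g[\nabla\phi]=\tfrac34\big(\tr Q^2-|Qx|^2\big)-2b^TQx.
\]
For constant $R$ we have $\cD R=x^TRx-\tr R$, so $R=\frac34Q^2$ removes the first term. By \eqref{moments}, the linear part is the same throughout $\cG$. Hence $g_*=-2b^TQx$, and
\[
\frac{J_t^*}{f''(1)t^2}\to|Qb|^2,\qquad\frac{J_t(\nabla\phi)}{f''(1)t^2}\to|Qb|^2+\frac9{32}\tr Q^4.
\]
For the squared range sensor in the plane, $d=2$ and $Q=I$. Let $\Theta$ be the rotation by $\pm\pi/3$. Then $K=\Theta x+b$ belongs to $\cK$, and \eqref{bochner} gives $g[K]=-2b^Tx$. Both of these gains are optimal. For $b=0$ their error is $\tO(t^3)$, while that of the gradient gain is of order $t^2$.
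\end{example}

\begin{example}\label{ex-phase}
Let $p=\mathcal N(0,I)$ on $\R^3$, $k=(\cos x_3,\sin x_3,0)^T$ and $h=k\cdot x$. The variable $h(X)$ is standard normal and independent of $X-h(X)k(X)$. Therefore
\[
v=k\Big[\frac z{1+t}+\Big(\frac1{\sqrt{1+t}}-1\Big)h\Big]
\]
is exact and invertible for all $t$ and $z$. Here $k\in\cK$ and $g[k]=0$, but $k$ is not a gradient. The gradient gain lies in $\cK$ by Mehler's formula, and it is orthogonal to $k-\nabla\phi$. By \eqref{ibp}, $\langle\frac12|x|^2,g[\nabla\phi]\rangle=\|\nabla\phi\|^2-\|k\|^2<0$. So the gradient gain has an error of exact order $t^2$, although $J_t^*=0$.
\end{example}

\subsection{Deterministic gains in dimension $d\geq3$}

The upper bound in Theorem \ref{thm-sharp} used random gains. For $d=1$, Example \ref{ex-quad} with $Q\neq0$ shows that the gains in $\cK$ can fall short of it. In higher dimensions, spatial oscillation can replace the randomness.

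\begin{theorem}\label{thm-det}
Under Assumptions (As-1)-(As-3), if $d\geq3$, then $\{g[K]:K\in\cK\}$ is dense in $\cG$. Consequently,
\[
\inf_{K\in\cK}\ \lim_{t\to0}t^{-2}J_t(K)=\lim_{t\to0}t^{-2}J_t^*.
\]
\end{theorem}

In particular, in Corollary \ref{cor} with $d\geq3$, some smooth deterministic solution of \eqref{gain} has a strictly smaller constant than $\nabla\phi$, for all $f$ at once.

The difficulty is that $g[K]$ is quadratic in $\nabla K$ and must converge strongly while $K$ oscillates. For a vector field $\omega\in C_c^\infty$, put
\[
\cC_i\omega=p^{-1}\big(\partial_i\omega-(\nabla\cdot\omega)e_i\big).
\]
Then $\nabla\cdot(p\,\cC_i\omega)=0$, so $\cK$ is invariant under the addition of $\cC_i\omega$.

\begin{lemma}\label{lem-wave}
Let $K\in\cK$ and $i\neq j$, and let $U$ be an open set on which $\partial_jK_i\neq0$. Let $\Omega(x,\tau,\eps)\in\R^d$, defined for small $|\eps|$, and $r(x,\tau)\in\R$ be smooth, $1$-periodic in $\tau$, and zero for $x$ outside a compact subset of $U$. Put $W=p^{-1}\partial_\tau\Omega(x,\tau,0)$, and suppose that
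\[
\Omega_i=0,\qquad W\cdot\nabla K_i=0,\qquad\int_0^1r\,d\tau=0.
\]
Then there is a smooth $c(x,\tau)$, periodic and supported in the same way, such that
\[
K^\eps=K+\cC_i\big[\eps\,\Omega(x,x_i/\eps,\eps)+\eps^2c(x,x_i/\eps)e_j\big]
\]
satisfies, uniformly in $x$,
\[
g[K^\eps]=g[K]+\cD\Big(\int_0^1WW^Td\tau\Big)+r(x,x_i/\eps)+O(\eps).
\]
\end{lemma}

\begin{IEEEproof}
The difference $K^\eps-K$ is a smooth function of $(x,\tau,\eps)$ evaluated at $\tau=x_i/\eps$. Expand it as $W+\eps W^{(1)}+\eps^2W^{(2)}+\cdots$. We have $W_i=0$, and $c$ enters $W^{(1)}$ only through $p^{-1}\partial_\tau c\,e_j$. Then
\[
\nabla K^\eps=\eps^{-1}\partial_\tau W\,e_i^T+M_0+\eps M_1+O(\eps^2),
\]
where
\[
M_0=\nabla K+\nabla_xW+\partial_\tau W^{(1)}e_i^T,\qquad M_1=\nabla_xW^{(1)}+\partial_\tau W^{(2)}e_i^T.
\]
Since $W_i=0$,
\[
\tr\big[(\nabla K^\eps)^2\big]=2\eps^{-1}\partial_\tau W\cdot\nabla K_i+\tr M_0^2+2\,\partial_\tau W\cdot\nabla_xW_i^{(1)}+O(\eps).
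\]
The first term vanishes by assumption, and the third does not involve $c$. In $M_0$, the function $c$ contributes $p^{-1}\partial_\tau^2c\,e_je_i^T$. This matrix has square zero, and $(M_0)_{ij}=\partial_jK_i$. By \eqref{bochner},
\[
g[K^\eps]=F(x,\tau)+2p^{-1}\partial_jK_i\,\partial_\tau^2c+O(\eps),
\]
where $F$ is smooth and periodic, does not depend on $c$, and equals $g[K]$ outside the compact set. Let $\bar F=\int_0^1F\,d\tau$. Choose $c$ as the periodic solution of mean zero of
\[
2p^{-1}\partial_jK_i\,\partial_\tau^2c=\bar F-F+r.
\]
Then $g[K^\eps]=\bar F+r+O(\eps)$, which converges to $\bar F$ in distributions. On the other hand, $W$ has mean zero in $\tau$, so $K^\eps(K^\eps)^T\rightharpoonup KK^T+\int_0^1WW^Td\tau$. The definition of $g[\cdot]$ now gives $\bar F=g[K]+\cD(\int_0^1WW^Td\tau)$.
\end{IEEEproof}

The condition $W\cdot\nabla K_i=0$ ties the direction of $W$ to $K$. To oscillate in a prescribed direction $e_d$, we first make $K_1$ independent of $x_d$ on thin slabs, and then oscillate inside the slabs. Write $x=(x',x_d)$ and $K_\perp=(K_1,\dots,K_{d-1})$.

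\begin{lemma}\label{lem-local}
Let $d\geq3$ and $K\in\cK$, and let $U$ be an open set on which $\partial_dK_2\neq0$. Let $b,\zeta\in C_c^\infty(U)$ with $\zeta=1$ near $\supp b$, let $c_0\in\R$, and put $a_1=\zeta\,(x_2+c_0-K_1)$. For every $\eta>0$ there is $\widetilde K\in\cK$, with $\widetilde K-K\in C_c^\infty(U)$, such that everywhere
\[
\big|g[\widetilde K]-g[K]-\cD(b^2e_de_d^T)\big|\leq\eta,\qquad|\partial_d(\widetilde K-K)_\perp|\leq C_0\sup|\partial_da_1|+\eta.
\]
The constant $C_0$ depends only on $\chi$.
\end{lemma}

\begin{IEEEproof}
Put $a=a_1\big(e_1-\frac{\partial_1K_2}{\partial_dK_2}e_d\big)$, so that $a\cdot e_2=0$ and $a\cdot\nabla K_2=0$. Let $0<\iota<\frac14$. For $|\tau|\leq\frac12$ define
\[
\Gamma(\tau)=\tau\chi(\tau/\iota),\qquad\Omega(x,\tau,\eps)=\chi(\tau/\iota)\int_0^\tau(pa)(x-\eps se_2)\,ds,
\]
and extend periodically. Then $W=\Gamma'a$, with $|\Gamma'|\leq C_0$ and $\int_0^1\Gamma'^2d\tau\leq4\iota C_0^2$. Choose a smooth periodic $\vartheta$, supported in $(-\iota,\iota)+\mathbb Z$, with $\int_0^1\vartheta^2d\tau=1$. Apply Lemma \ref{lem-wave} with $(i,j)=(2,d)$ and $r=(1-\vartheta^2)\cD(b^2e_de_d^T)$. Taking first $\iota$ and then $\eps$ small, we obtain
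\begin{equation}\label{first}
\big|g[K^\eps]-g[K]-(1-\vartheta(x_2/\eps)^2)\cD(b^2e_de_d^T)\big|\leq\eta/2.
\end{equation}

On the slab $|x_2/\eps-n|<\iota$, $n\in\mathbb Z$, the field $\eps\,\Omega(x,x_2/\eps,\eps)$ is the integral of $pa$ in the variable $x_2$, starting from $\eps n$. The term with $c$ changes only the components $2$ and $d$. Hence $K_1^\eps=K_1+a_1$ on the slabs. Let $U'$ be their intersection with the interior of $\{\zeta=1\}$. On $U'$ we have exactly $K_1^\eps=x_2+c_0$, so $\partial_2K_1^\eps=1$ and $\partial_dK_1^\eps=0$.

Keep $\eps$ fixed and put $b'=b\,\vartheta(x_2/\eps)\in C_c^\infty(U')$. Apply Lemma \ref{lem-wave} to $K^\eps$ on $U'$, with $(i,j)=(1,2)$, $r=0$, a new small parameter $\eps'$, and
\[
\Omega=\frac{\sqrt2}{2\pi}\sin(2\pi\tau)\,pb'e_d.
\]
The resulting gain $\widetilde K$ satisfies $g[\widetilde K]=g[K^\eps]+\cD(b'^2e_de_d^T)+O(\eps')$. Since $\cD(b^2e_de_d^T)=p^{-1}\partial_d^2(pb^2)$, we have
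\begin{equation}\label{commute}
\cD\big(\theta(x')^2b^2e_de_d^T\big)=\theta(x')^2\,\cD(b^2e_de_d^T)
\end{equation}
for every smooth $\theta(x')$. With $\theta=\vartheta(x_2/\eps)$ and \eqref{first}, this gives the first estimate. Neither oscillation is in the variable $x_d$, and the second has its leading term along $e_d$. Thus $\partial_d(\widetilde K-K)_\perp=\Gamma'\partial_da_1\,e_1+O(\eps)+O(\eps')$, which gives the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-det}]
By Lemma \ref{lem-basic} and induction on the number of terms, it suffices to approximate $g[K]+\cD(b^2\nu\nu^T)$ by residuals of gains, for arbitrary $K\in\cK$, $b\in C_c^\infty$ and unit $\nu$. All our objects are covariant under orthogonal changes of coordinates, so let $\nu=e_d$. Choose $N$ with $\supp b\subset(-N+1,N-1)^d$, and put $Q=[-N,N]^d$.

{\em Step 1: general position.} For $M$ large, $\mu=\partial_d(e^{Mx_d}/p)$ is positive near $Q$. For $c\in\R^{d-1}\times\{0\}$, add $\cC_d[M^{-1}e^{Mx_d}\chi(x/L)c]$ to $K$, with $L$ large and fixed. Near $Q$ this changes $\partial_dK_\perp$ by $\mu c$, and the change in $g[K]$ tends to $0$ with $c$. By Sard's theorem, $c$ can be chosen as an arbitrarily small regular value of $-\partial_dK_\perp/\mu$. After this change, the zeros of $\partial_dK_\perp$ in $Q$ lie on a one-dimensional manifold. Their projection $Z$ to the variables $x'$ is a null set, because $d-1\geq2$.

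{\em Step 2: thin tubes.} Fix $x_0'\in(-N,N)^{d-1}\setminus Z$. Then $|\partial_dK_\perp(x_0',s)|\geq\mu_0>0$ for $|s|\leq N$. We claim that, for small $\lambda$, the approximation is possible whenever $b$ is supported in $D\times(-N+1,N-1)$, where $D$ is a ball about $x_0'$ of radius at most $\lambda^2$.

Let $U_n=D\times((n-1)\lambda,(n+1)\lambda)$, with center $x^n=(x_0',n\lambda)$. A partition of unity by squares gives a finite sum $b^2=\sum_nb_n^2$, where $b_n$ is smooth and supported in $D\times\{|x_d-n\lambda|\leq\frac23\lambda\}$. For each $n$, rotate the variables $x'$ so that $\partial_dK_\perp(x^n)$ is a positive multiple of $e_2$. Choose $c_0$ so that $x_2+c_0-K_1$ vanishes at $x^n$. On $U_n$,
\[
\partial_dK_2\geq\mu_0-C\lambda,\qquad|\partial_dK_1|\leq C\lambda,\qquad|x_2+c_0-K_1|\leq C\lambda^2,
\]
where $C$ does not depend on $\lambda$, $n$ or $D$. Choosing $0\leq\zeta\leq1$ with $|\partial_d\zeta|\leq C/\lambda$, we get $|\partial_da_1|\leq C\lambda$ in Lemma \ref{lem-local}.

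Apply that lemma to $b_n$ for all even $n$. These sets $U_n$ are disjoint, so $\partial_dK_\perp$ changes by at most $C\lambda+\eta$. For small $\lambda$ and $\eta$, the new gain still has $\partial_dK_2>0$ on each odd $U_n$, in the coordinates chosen for that $n$. The odd sets are also disjoint, and we apply the lemma on each of them. Since $\eta$ is arbitrary, the claim follows.

{\em Step 3: covering.} By Vitali's theorem, finitely many disjoint balls $D_k$ as in Step 2 cover $(-N,N)^{d-1}$ up to a set of arbitrarily small measure. Choose $\theta_k\in C_c^\infty(D_k)$, with values in $[0,1]$, such that $\sum_k\theta_k^2=1$ outside a small subset of this cube. Step 2 applies to each $\theta_kb$, in disjoint tubes. By \eqref{commute}, $\sum_k\cD(\theta_k^2b^2e_de_d^T)$ is as close as we like to $\cD(b^2e_de_d^T)$ in $L^2(\R^d;p)$. This proves the density. The last assertion follows from Proposition \ref{prop-upper} and Theorem \ref{thm-sharp}.
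\end{IEEEproof}

\section{Conclusion}

We have computed, to order $\Delta t^2$ and under (As-1)-(As-3), the least capped f-divergence that an affine input can achieve. The function $f$ enters only through $f''(1)$, and the optimal residual is convex. The divergence distinguishes between the solutions of \eqref{gain}, and for a Gaussian prior with a nonlinear polynomial sensor it does not select the gradient one. Smooth deterministic gains approach the optimal constant for $d\geq3$ and may fail to do so for $d=1$. We have not settled whether they always approach it for $d=2$. The results concern one mean-field step with a scalar observation. They do not address the accumulation of errors over many steps or the effect of finitely many particles.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem-basic}}

\begin{IEEEproof}
For $x\neq0$ put $m(x)=x\int_1^\infty s^{d-1}(\bh p)(sx)\,ds$. Then
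\[
\nabla\cdot m=\int_1^\infty\partial_s\big[s^d(\bh p)(sx)\big]ds=-\bh p.
\]
By \eqref{ray}, the field $m_1=(1-\chi(x/r_0))m$ satisfies $m_1/p\in\cP$. The function $\nabla\cdot m_1+\bh p$ is in $C_c^\infty$ and has integral zero, so it is the divergence of some $m_2\in C_c^\infty$. Hence $(m_1-m_2)/p\in\cK$.

For $K\in\cK$ we have $\nabla\cdot(pKK^T)=p\big((K\cdot\nabla)K-\bh K\big)$. A second divergence gives
\[
\cD(KK^T)=\tr\big[(\nabla K)^2\big]+K\cdot\nabla(\nabla\cdot K)-\nabla V\cdot(K\cdot\nabla)K+\bh^2-K\cdot\nabla h.
\]
Substituting $\nabla\cdot K=K\cdot\nabla V-\bh$ yields \eqref{bochner}.

Convexity of $\cG$ follows from
\[
\theta g[K]+(1-\theta)g[K']=g[\theta K+(1-\theta)K']+\theta(1-\theta)\cD\big((K-K')(K-K')^T\big).
\]

Finally, $\cD\big(\chi(x/L)^2(R+\eps I)\big)\to\cD R$ as $L\to\infty$ and $\eps\to0$. Every positive definite matrix can be written as $\sum_jw_jw_j^T$, where the $w_jw_j^T$ form a basis of the symmetric matrices: take one such basis and transform it by a congruence. All nearby matrices have positive coefficients in this basis, and these coefficients have smooth square roots. A finite partition of unity by squares on $\{|x|\leq2L\}$ then writes $\chi(x/L)^2(R+\eps I)$ in the required form, as in \cite{N}.
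\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem-weak}}

\begin{IEEEproof}
Put $F=(g+\bh^2-\sigma^2)p$, so that $F\in L^2(\R^d;1/p)$. We mollify $m$ and $S$ after a slight contraction, which makes their tails light enough to be cut off.

{\em Step 1: tails.} The identity $\int\nabla^2\psi:dS=\int\psi F\,dx$ extends to smooth $\psi$ with bounded Hessian. Indeed, the Hessians of $\chi(x/L)\psi$ are bounded uniformly in $L\geq1$, and dominated convergence applies. We may assume $V_0\geq0$. Let $0<\beta<\frac12$, and define $\Phi_n$ by
\[
\Phi_n(0)=0,\qquad\Phi_n'(0)=1,\qquad\Phi_n''(s)=\beta e^{\beta s}\chi(s/n).
\]
Then $\psi=\Phi_n(V_0)$ has a bounded Hessian, with $\nabla^2\psi\geq c\,\Phi_n'(V_0)I$ and $0\leq\psi\leq e^{\beta V_0}/\beta\in L^2(\R^d;p)$. Letting $n\to\infty$ gives $\int e^{\beta V_0}d\tr S<\infty$. Since $|V-V_0|\leq C(1+|x|)$, we obtain
\begin{equation}\label{tails}
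\int p^{-\beta}d|S|<\infty\quad(0<\beta<\tfrac12),\qquad\int p^{-\beta}d|m|<\infty\quad(0<\beta<\tfrac34).
\end{equation}
The second bound follows from the first by the positivity in \eqref{weak} and the Cauchy-Schwarz inequality, because every positive power of $p$ is integrable.

{\em Step 2: smoothing.} Let $\delta>0$ be small and $\kappa=1-\delta$. Let $\eta_\delta$ be a standard mollifier supported in $|x|\leq\delta^2$, and put $T\mu(y)=\int\eta_\delta(y-\kappa x)\,d\mu(x)$. Then $\kappa\,\partial_iT=T\partial_i$. The smooth fields
\[
p_\delta=Tp,\qquad m_\delta=\kappa Tm,\qquad S_\delta=\kappa^2TS
\]
form a positive semidefinite block matrix, with $\nabla\cdot m_\delta=-T(\bh p)$ and $\sum\partial_i\partial_j(S_\delta)_{ij}=TF$.

If $|y-\kappa x|\leq\delta^2$, then \eqref{V} gives $V(x)-V(\kappa x)\geq\delta(c|x|^2-C)$ and $|V(\kappa x)-V(y)|\leq C\delta^2(1+|x|)$. Hence, with new constants,
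\begin{equation}\label{contract}
p(x)\leq e^{C\delta-c\delta|y|^2}p(y).
\end{equation}
This has three consequences.
\begin{enumerate}
\item[(a)] We have $p_\delta\leq(1+C\delta)p$. For $q\in\cP$, each derivative of $T(qp)$ converges pointwise to that of $qp$ as $\delta\to0$, and it is bounded by $p$ times a polynomial independent of $\delta$.
\item[(b)] Since $(TF)^2\leq p_\delta\,T(F^2/p)$, the operators $T$ are uniformly bounded on $L^2(\R^d;1/p)$. By density of $C_c^\infty$, $TF\to F$ in that space.
\item[(c)] For fixed $\delta$, the right-hand side of \eqref{contract} is at most $Cp(y)^{1+c'\delta}$. By \eqref{tails}, there is $\eps>0$ such that all derivatives of $S_\delta$ are $O(p^{1/2+\eps})$ and all derivatives of $m_\delta$ are $O(p^{3/4+\eps})$.
\end{enumerate}

{\em Step 3: restoring the density.} Fix $K_0\in\cK$ and $0<\theta<1$. Put
\[
r=p-\theta p_\delta,\qquad n=pK_0-\theta\kappa T(pK_0).
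\]
By (a), $r\geq\frac12(1-\theta)p$ for small $\delta$. Define smooth fields $K$ and $R$ by
\[
\begin{pmatrix}p&pK^T\\pK&p(KK^T+R)\end{pmatrix}=\theta\begin{pmatrix}p_\delta&m_\delta^T\\m_\delta&S_\delta\end{pmatrix}+\begin{pmatrix}r&n^T\\n&nn^T/r\end{pmatrix}.
\]
Then $K$ solves \eqref{gain}, and $R\geq0$ because the right-hand side is positive semidefinite. By (a) and (b), as $\delta\to0$,
\[
g_{\theta,\delta}:=\cD(KK^T+R)-\bh^2+\sigma^2\to\theta g+(1-\theta)g[K_0]\quad\textup{in }L^2(\R^d;p).
\]
Since $\theta$ can be taken close to $1$, it remains to show that $g_{\theta,\delta}\in\cG$.

{\em Step 4: cutting off.} Fix $\theta$ and $\delta$. We decrease $\eps$ as needed to absorb polynomial factors. The field $w=p(K-K_0)$ is divergence-free, and by (a) and (c) all its derivatives are $O(p^{3/4+\eps})$. For $|x|\geq r_0$ put
\[
\omega_{ij}(x)=-\int_1^\infty s^{d-2}\big(w_i(sx)x_j-w_j(sx)x_i\big)ds.
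\]
This matrix is antisymmetric, and
\[
\sum_j\partial_j\omega_{ij}=-\int_1^\infty\partial_s\big[s^{d-1}w_i(sx)\big]ds=w_i.
\]
By \eqref{ray}, its derivatives are also $O(p^{3/4+\eps})$. For $L>r_0$ define
\[
(K_L)_i=K_i-\frac1p\sum_j\partial_j\big[(1-\chi(x/L))\omega_{ij}\big],\qquad R_L=\chi(x/L)R.
\]
The field $K_L$ solves \eqref{gain} and equals $K_0$ for $|x|>2L$. Thus $K_L\in\cK$ and $g[K_L]+\cD R_L\in\cG$. This function equals $g_{\theta,\delta}$ for $|x|<L$, and it is $O(p^{-1/2+\eps})$ uniformly in $L$. By dominated convergence, it tends to $g_{\theta,\delta}$ in $L^2(\R^d;p)$ as $L\to\infty$.
\end{IEEEproof}

\end{document}
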